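# Worst-Case Label Complexity of Spectral GCNs: The Curse of Dimensionality Ends at Smoothness $D/2$

Claude

*Autonomous unpublished manuscript*

## Abstract

Smooth frequency responses have been proposed as the reason why graph convolutional networks (GCNs) generalize regardless of graph size and filter length. That explanation was developed for training on independent graph signals. We determine when it holds for training on randomly labelled nodes of one graph.

Fix the depth (at least two), the width and a small accuracy. Consider filters of Hölder smoothness $s$ and degree $n_f$, on $n$-node graphs whose balls of radius $r$ contain $O(r^D)$ nodes, for an integer $D\ge2$. If $s>D/2$, a bounded number of labels makes the generalization gap uniformly small. If $s<D/2$, the number required in the worst case over weighted graphs and features is
$$\min\Big\{n^{\frac{D-2s}{D-2s+2sD}},\ n_f^{\frac{D}{2s}-1},\ n_f\Big\},$$
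up to an arbitrarily small loss in the exponent, on which the growth constant depends. Two ReLU layers with one channel attain this bound. With three layers, three channels and worst-case features, the threshold $D/2$ is also sharp on the unweighted torus.

## 1 Introduction

A spectral GCN (Defferrard et al., 2016) is described by the frequency responses of its filters. The paper *A Spectral Characterization of Generalization in GCN* [SCG] measures capacity by covering these responses instead of counting coefficients. For Lipschitz responses it states a bound that depends on neither the number of nodes nor the number of filter taps.

The theory of [SCG] draws $N$ independent signals on the whole graph. Its experiments on real data, like many uses of GCNs, observe $N$ labelled nodes of a single graph. Parseval's identity controls the total energy of a signal, but it does not prevent a network from placing that energy on the labelled nodes. It is therefore unclear whether spectral regularity explains generalization in node classification.

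We show that the answer depends on the smoothness of the filters relative to the growth dimension of the graph, and we find the exponents.

**Paper contributions.** Depth, width and accuracy are fixed throughout, and all statements concern the largest gap in the class.

**(i).** We bound the node-level gap on every graph in terms of the volumes of its balls (Theorem 1).

**(ii).** We construct graphs and bounded features on which ReLU networks with smooth filters memorize arbitrary labels (Theorem 2).

**(iii).** For integer $D\ge2$ and depth at least two, these results locate the threshold $s=D/2$. Below it they give matching worst-case exponents in both graph size and filter length (Theorem 3). For $D/4\le s<D/2$, the unweighted torus attains these exponents with three layers and three channels (Corollary 1).

**(iv).** We separate one layer from two. On arbitrary graphs with Lipschitz filters, one layer needs $O(1)$ labels, while every larger depth has worst-case label exponent exactly $1/3$ (Corollary 2).

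Section 2 sets up the problem, §3 states the results, and §4 concludes. All proofs are in the appendix.

**Notation.** $B(v,r)$ is the ball of hop radius $r$ around $v$, and $V(r)=\max_v|B(v,r)|$. For a set of nodes $B$, $\|z\|_B$ is the Euclidean norm of $z$ restricted to $B$. *Dyadic* numbers are $1,2,4,\dots$, and $a\wedge b=\min\{a,b\}$. The positive constants $c,C$ may change between lines.

## 2 Problem Formulation

**Graph convolutional networks.** Let $S$ be a convolutional operator on a graph with $n$ nodes, and let $x_0^1,\dots,x_0^{C_0}\in\mathbb R^n$ be the features. A network with filters $\mathbf H=(h_l^{i,j})$ computes
$$z_l^i=\sum_{j\le C_{l-1}}h_l^{i,j}(S)\,x_{l-1}^j,\qquad x_l^i=\sigma(z_l^i),\qquad i\le C_l,\quad l=1,\dots,L,$$
with $C_L=1$. Its output is $\Phi_{\mathbf H}=z_L^1$. It has width $w$ if every $C_l\le w$.

**Statistical learning problem.** Each node $v$ has a loss function $\ell_v$, which encodes its label. The labelled nodes $v_1,\dots,v_N$ are independent and uniform. Put
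$$\mathcal R(\mathbf H)=\frac1n\sum_v\ell_v(\Phi_{\mathbf H}(v)),\qquad \mathcal R_N(\mathbf H)=\frac1N\sum_{i}\ell_{v_i}(\Phi_{\mathbf H}(v_i)),$$
$$\mathrm{GE}(\mathbf H)=|\mathcal R(\mathbf H)-\mathcal R_N(\mathbf H)|,\qquad \Gamma_N=\mathbb E\sup_{\mathbf H}\mathrm{GE}(\mathbf H).$$
By McDiarmid's inequality, with probability at least $1-\delta$ every network has $\mathrm{GE}\le\Gamma_N+\sqrt{\ln(1/\delta)/2N}$.

**Existing approaches to node-level generalization.**

- *Transductive complexity.* Esser et al. (2021) treat one-hop layers using row-sum norms of $S$. The closest work to our setting is Martirosyan et al. (2026), who treat deep polynomial filters in the Fourier domain.
- *Locality.* Chen et al. (2026) prove oracle inequalities for linear convolutions followed by a ReLU readout. The size of the receptive field enters as a multiplicative factor.
- *Graph limits.* Keriven and Viegas (2026) study inductive learning on latent position graphs, where the graph itself is random.

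**Limitations of prior approaches.** A bounded frequency response controls the spectral norm of a filter, but neither its row sums nor its receptive field. For unstructured ReLU networks, spectral norms alone do not give size-free bounds (Vardi et al., 2022). To our knowledge, no earlier result determines how much spectral smoothness is needed at the node level, or how many labels are needed without it.

## 3 Main Result

### 3.1 Standing Assumptions

**Assumption 1.** *$S$ is real symmetric, $\|S\|_2\le1$, and $S_{uv}=0$ for distinct non-adjacent nodes. Each input channel satisfies $\|x_0^j\|_2\le\sqrt n$.*

**Assumption 2.** *The entrywise activation $\sigma$ is $1$-Lipschitz with $\sigma(0)=0$. Each $\ell_v:\mathbb R\to[0,1]$ is $1$-Lipschitz.*

Our lower bounds use ReLU and the *ramp loss* $\ell_v(z)=\min\{1,(1-y_vz)_+\}$ with labels $y_v=\pm1$.

Write $s=q+\alpha$ with $q\ge0$ an integer and $0<\alpha\le1$. For $h:[-1,1]\to\mathbb R$, let $\|h\|_{C^s}$ be the largest of $\|h\|_\infty,\dots,\|h^{(q)}\|_\infty$ and the $\alpha$-Hölder constant of $h^{(q)}$. Thus $s=1$ means bounded and Lipschitz.

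**Assumption 3.** *The filters range over $\mathcal H$, the polynomials of degree at most $n_f\ge1$ with $\|h\|_{C^s}\le1$. For $n_f=\infty$, $\mathcal H$ is the whole unit ball.*

**Definition 1** (Label complexity)**.** *A graph has growth $(A,D)$ if $V(r)\le Ar^D$ for all $r\ge1$. Given $s,D,A,L,w,\varepsilon$, let $N^*(n,n_f)$ be the least $N_0$ such that $\Gamma_N\le\varepsilon$ for all $N\ge N_0$, on every instance of Assumptions 1–3 with growth $(A,D)$ and at most $n$ nodes.*

### 3.2 A Bound for Every Graph and Its Converse

**Theorem 1.** *Under Assumptions 1–3, for every dyadic $K$,*
$$\Gamma_N\le C\sqrt{\frac{K\wedge (n_f\ln 2K)}{N}}+C\sum_{r<2n_f}\sum_{k\ge K}(rk)^{-s}\min\Big\{V\big((L-1)r\big)\Big(1+\frac{k\wedge n_f}{N}\Big),\ 1+\frac nN\Big\}^{1/2}.\tag{1}$$
*The sums run over dyadic $r$ and $k$, and $C$ depends only on $s,L,w$.*

**Remarks.** The first term is the cost of a spectral cover, as in [SCG]. The second is the cost of concentrating the covering error on the sample. The index $k$ is the spectral resolution at which an error arises, and $r$ is the distance over which later layers transport it.

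**Theorem 2.** *Let $D\ge2$ be an integer, $0<s<D/2$, and $0<\zeta<\rho\le\frac D{2s}-1$. Use ReLU and the ramp loss. For all large $t$ there are a connected graph with at most $t^{D+\rho}$ nodes, an operator $S$, and features in $[-1,1]$ with the following property. Suppose*
$$n_f\ge t^{\max\{1,\rho\}+\zeta},\qquad N\le t^{\rho-\zeta}.$$
*Then for every labelling, with probability $1-o(1)$, some network with filters in $\mathcal H$ has*
$$\mathcal R_N\le\tfrac34+o(1),\qquad \mathcal R\ge1-o(1).$$
*This is achieved in each of the following cases.*

1. *$L=2$, $w=1$, $S$ is a symmetric stochastic matrix, and the graph has growth $(A,D)$ with $A=A(s,D,\rho,\zeta)$.*
2. *Provided $\rho\le1$: $L=3$, $w=3$, the graph is an unweighted torus $(\mathbb Z/P\mathbb Z)^D$, and $S$ is its normalized adjacency matrix.*

*If $\rho<D$, then in both cases a width depending only on $s,D,\rho,\zeta$ gives $\mathcal R_N=0$ and $\mathcal R\ge1-o(1)$, with probability $1-o(1)$.*

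**Remarks.** The graph and features are fixed before the labels and the sample. The last assertion produces a global empirical risk minimizer with an almost maximal gap. The theorem extends to larger depths, by inserting the constant filter $1$ after a ReLU.

**Proof outline.** For Theorem 1, we split the difference between a network and its nearest cover element by resolution and range. Each piece is bounded either by its total energy or by its energy near the sampled nodes.

For Theorem 2, we divide the graph into about $N$ blocks of diameter about $t$, and give each block a few frequency bands of width about $1/N$. A $C^s$ filter can choose its values on these bands freely at amplitude $N^{-s}$. These values encode the address of one node per block. A ReLU turns the address into a wave that a filter of range $t$ focuses on that node. The focusing filter costs a factor $t^{-s}$ and gains $t^{D/2}$. The exponents come from
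$$N^{-s}t^{D/2-s}\approx1,\qquad n\approx Nt^D,\qquad n_f\approx\max\{N,t\}.$$

**Limitations.** (i) The lower bounds use designed features and concern the worst network in the class. They are not lower bounds for every learning algorithm.

(ii) We do not optimize the dependence on depth, width or accuracy.

(iii) We do not know whether the logarithm at $s=D/2$ in Theorem 3 is necessary. The exact exponent of the unweighted torus for $s<D/4$ also remains open.

### 3.3 Escaping the Curse of Dimensionality

For $s<D/2$ define
$$\kappa=\frac{D-2s}{D-2s+2sD},\qquad \tau=\min\Big\{1,\frac D{2s}-1\Big\},\qquad M=\min\{n^\kappa,n_f^\tau\}.$$

**Theorem 3.** *Fix integers $D\ge2$, $L\ge2$, $w\ge1$, and let $s>0$, $A\ge1$, $0<\varepsilon\le1/5$. There is a constant $C$, independent of $n$ and $n_f$, such that:*

- *(a) If $s>D/2$, then $N^*\le C$.*
- *(b) If $s=D/2$, then $N^*\le C(\ln 2n)^{1/s}$.*
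- *(c) If $s<D/2$, then $N^*\le CM\ln2M$. Conversely, for every $\zeta>0$ and $A\ge A_0(s,D,\zeta)$, we have $N^*\ge M^{1-\zeta}$ once $M$ is large.*

**Remarks.** Table 1 shows when filter length matters on large graphs. For $s>D/2$ it does not matter at all. For $D/4<s<D/2$ a fractional power of it counts. For $s\le D/4$ the parameter count has the right exponent, despite the smoothness constraint.

*Table 1: Worst-case label complexity for $L\ge2$ and integer $D\ge2$.*

| Smoothness | Labels | Status |
|---|---|---|
| $s>D/2$ | $O(1)$ | optimal |
| $s=D/2$ | $O((\ln n)^{1/s})$ | upper bound |
| $D/4<s<D/2$ | $\min\{n^\kappa,n_f^{D/(2s)-1}\}$ | sharp exponents |
| $s\le D/4$ | $\min\{n^\kappa,n_f\}$ | sharp exponents |

The threshold does not depend on specially weighted graphs.

**Corollary 1.** *In Theorem 3, let $L,w\ge3$ and $s<D/2$. Restrict to unweighted $D$-dimensional tori with their normalized adjacency matrices, so that $A=3^D$. For every $\zeta>0$ and large $n$,*
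$$N^*(n,\infty)\ge n^{\min\{\kappa,\,1/(D+1)\}-\zeta}.$$
*If $s\ge D/4$, then $N^*(n,n_f)=M^{1+o(1)}$ as $M\to\infty$.*

For example, Lipschitz filters of unrestricted degree need $O(\ln n)$ labels on the two-dimensional torus. With worst-case features they need $n^{1/7+o(1)}$ in dimension three and $n^{1/5+o(1)}$ in dimension four.

**Corollary 2.** *Drop the growth condition, and let $n_f=\infty$ and $0<\varepsilon\le1/5$.*

- *(a) If $L=1$ and $s>1/2$, then $\Gamma_N\le CN^{-s/(2s+1)}$ on every graph.*
- *(b) If $L\ge2$ and $s>0$, then $N\ge Cn^{1/(2s+1)}$ implies $\Gamma_N\le\varepsilon$ on every graph. No smaller exponent has this property, even for $w=1$.*

**Comparison with state-of-the-art bounds.** For features of unit size, the nonlinear bound of Martirosyan et al. (2026) scales as $n/N$, times factors involving the norms and the polynomial basis. Under our smoothness assumption, Corollary 2 needs only a fractional power of $n$ labels, and that power is optimal. Theorem 1 also allows receptive fields that cover the whole graph, without the multiplicative factor in Chen et al. (2026), whose model and risk differ from ours.

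Our lower bounds do not contradict [SCG], whose samples are independent signals. They show that its conclusion for Lipschitz filters does not carry over to labelled nodes once $D\ge3$.

The value $D/2$ is the classical threshold for spectral multipliers (Hörmander, 1960; see Alexopoulos, 2004, for Markov chains). Above it the filters are bounded on $\ell_\infty$, which already explains Theorem 3(a). Our decomposition by range follows the finite propagation method (Cheeger et al., 1982; Carne, 1985), and oscillating multipliers are the classical extremal examples (Wainger, 1965). The new results are the statistical converse and the exponents below the threshold.

## 4 Conclusions

On a single graph, the worst-case effect of spectral regularity is governed by volume growth. Smoothness above half the growth dimension removes the dependence on graph size and filter length. Below that threshold, a ReLU followed by a second filter can turn small spectral perturbations into large changes at chosen nodes. It remains open how far typical features, or particular training algorithms, improve on this worst case.

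## A Appendix

### A.1 Classical tools

We use the Hoeffding, McDiarmid and Sudakov–Fernique inequalities and symmetrization (Vershynin, 2018). We also use two facts about $C^s[-1,1]$.

- **Jackson's theorem** (DeVore and Lorentz, 1993). For $k\ge1$, the best uniform approximation $P_kh$ of degree at most $k$ satisfies $\|h-P_kh\|_\infty\le C_sk^{-s}\|h\|_{C^s}$.
- **Entropy** (Kolmogorov and Tikhomirov, 1959). For $\delta\le1$, a subset of the unit ball that is $\delta$-separated in the uniform norm has at most $\exp(C_s\delta^{-1/s})$ elements.

Telescoping the approximations $P_rh$ over dyadic $r$ gives, for $h\in\mathcal H$,
$$h=\sum_{r<2n_f}p_r,\qquad \deg p_r\le r,\qquad\|p_r\|_\infty\le Cr^{-s}.\tag{2}$$
If $h,h'\in\mathcal H$ and $\|h-h'\|_\infty\le K^{-s}$, telescoping from $P_K(h-h')$ gives
$$h-h'=\sum_{k\ge K}q_k,\qquad\deg q_k\le k\wedge n_f,\qquad\|q_k\|_\infty\le Ck^{-s}.\tag{3}$$

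### A.2 Proof of Theorem 1

**Lemma 1.** *Let $U\subseteq\mathbb R^n$ be a fixed subspace of dimension $d$, and let $U^\circ=\{f\in U:\|f\|_2\le\sqrt n\}$. Then*
$$\mathbb E\sup_{f\in U^\circ}\frac1N\sum_i\|f\|_{B(v_i,r)}\le\sqrt{V(r)}\,\big(1+\sqrt{2\pi d/N}\big).$$

*Proof.* Put $B_i=B(v_i,r)$. Each node lies in $B_i$ with probability at most $V(r)/n$. Hence $\mathbb E\|f\|_{B_i}\le\sqrt{V(r)}$ for $f\in U^\circ$. By Gaussian symmetrization, the expected supremum of the centered average is at most
$$\frac{\sqrt{2\pi}}N\,\mathbb E\sup_{f\in U^\circ}\sum_ig_i\|f\|_{B_i},$$
where the $g_i$ are independent standard Gaussians.

Condition on the sample, and let $G_i$ be independent standard Gaussian vectors supported on $B_i$. Since $\big|\|f\|_{B_i}-\|f'\|_{B_i}\big|\le\|f-f'\|_{B_i}$, Sudakov–Fernique bounds the last expectation by
$$\mathbb E\sup_{f\in U^\circ}\Big\langle f,\sum_iG_i\Big\rangle=\sqrt n\,\mathbb E\Big\|\Pi\sum_iG_i\Big\|_2,$$
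where $\Pi$ is the orthogonal projection onto $U$. Finally,
$$\mathbb E\Big\|\Pi\sum_iG_i\Big\|_2^2=\sum_i\mathbb E\sum_{u\in B_i}\Pi_{uu}\le \frac{NV(r)d}{n}.\qquad\square$$

**(I) The cover.** Let $\mathcal H'$ be a maximal $K^{-s}$-separated subset of $\mathcal H$. The entropy bound, together with the volumetric bound in dimension $n_f+1$, gives $\ln|\mathcal H'|\le Cm_K$, where $m_K=K\wedge(n_f\ln2K)$.

Let $\mathcal Z$ consist of all input and hidden channels of all networks with filters in $\mathcal H'$. This set does not depend on the sample, $\ln|\mathcal Z|\le Cm_K$, and each $z\in\mathcal Z$ has $\|z\|_2\le C\sqrt n$. By Hoeffding's inequality, the expected maximum of $\mathrm{GE}$ over these networks is at most $C\sqrt{m_K/N}$.

**(II) Linearization.** Given $\mathbf H$, form $\mathbf H'$ by replacing each filter with a nearest element of $\mathcal H'$. For any two vectors, $\sigma(z)-\sigma(z')=\Delta(z-z')$ for some diagonal $\Delta$ with $\|\Delta\|_2\le1$. Induction over the layers writes $\Phi_{\mathbf H}-\Phi_{\mathbf H'}$ as a sum of at most $Lw^L$ terms
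$$T\,(h-h')(S)\,z,\qquad z\in\mathcal Z,$$
where $T$ is a product of at most $L-1$ factors $\tilde h(S)\Delta$ with $\tilde h\in\mathcal H$. In particular $|\mathcal R(\mathbf H)-\mathcal R(\mathbf H')|\le CK^{-s}$. This is absorbed by the term $(r,k)=(1,K)$ of (1).

Expand each factor of $T$ by (2), and let $T_r$ collect the products whose largest index is $r$. If $T=I$, take $T_1=I$ and all other $T_r=0$. Then $\|T_r\|_2\le Cr^{-s}$, and the entries of $T_r$ vanish at distances above $(L-1)r$. By (3),
$$T(h-h')(S)z=\sum_{r<2n_f}\sum_{k\ge K}T_r\,q_k(S)z,$$
with absolute convergence.

Call $(r,k)$ *local* if the first entry of the minimum in (1) is the smaller, and *global* otherwise. The loss at $v$ changes by at most $1\wedge|\Phi_{\mathbf H}(v)-\Phi_{\mathbf H'}(v)|$. As $1\wedge|\cdot|$ is subadditive, we can treat the two kinds of pairs separately.

**(III) Global pairs.** Let $\nu(v)$ be the number of times $v$ is sampled. Then $\mathbb E\|\nu\|_2^2\le N+N^2/n$. Uniformly in $\mathbf H$, Cauchy–Schwarz gives
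$$\frac1N\sum_i|T_rq_k(S)z\,(v_i)|\le C(rk)^{-s}\frac{\sqrt n\,\|\nu\|_2}{N}.$$
The expectation of the right side is at most $C(rk)^{-s}(1+n/N)^{1/2}$.

**(IV) Local pairs.** Let $U_{z,k}=\mathrm{span}\{S^jz:0\le j\le k\wedge n_f\}$. Then $q_k(S)z\in Ck^{-s}U^\circ_{z,k}$, and
$$|T_rq_k(S)z\,(v)|\le Cr^{-s}\|q_k(S)z\|_{B(v,(L-1)r)}.$$
The local pairs therefore change the empirical risk by at most $C\max_{z\in\mathcal Z}Y_z$, where
$$Y_z=\sup_{(f_k),\ f_k\in U^\circ_{z,k}}\ \frac1N\sum_i\Big(1\wedge\sum_{(r,k)\text{ local}}(rk)^{-s}\|f_k\|_{B(v_i,(L-1)r)}\Big).$$
Changing one sample changes $Y_z$ by at most $1/N$. McDiarmid's inequality thus gives
$$\mathbb E\max_zY_z\le\max_z\mathbb EY_z+C\sqrt{m_K/N}.$$
To bound $\mathbb EY_z$, drop the truncation and apply Lemma 1 to each pair. This gives the local terms of (1). Adding the estimates in (I)–(IV) proves the theorem. $\square$

### A.3 Proof of Theorem 2

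**(I) Parameters.** Put $c_0=21D/s$. Fix $0<\gamma<1/14$ with $(c_0+3D)\gamma<\zeta$. If $\rho<D$, also require $29D\gamma<D-\rho$. Constants may now depend on $s,D,\rho,\gamma$. A quantity is *negligible* if it is $O(t^{-q})$ for every $q$, uniformly in all choices below. Set
$$R=\lfloor t^{1-\gamma}\rfloor,\qquad Q=\lfloor t^{(\rho-c_0\gamma)/D}\rfloor,\qquad K=Q^D,\qquad P=QR.$$
For large $t$ we have $N\le Kt^{-3D\gamma}$ and $P\ge t^{1+2\gamma}/2$.

Split $\mathbb T=(\mathbb Z/P\mathbb Z)^D$ into $K$ blocks, indexed by $g=0,\dots,K-1$. Each block is a translate of $\Lambda=\{0,\dots,R-1\}^D$, and we use $\Lambda$ as coordinates in it. Points of $\mathbb T$ are called *sites*. Let $W$ be the lazy random walk matrix on $\mathbb T$, with Fourier symbol
$$\lambda(\xi)=\frac12+\frac1{2D}\sum_{j=1}^D\cos\xi_j.$$

Say that a smooth function $h$ has *scale* $B$, where $1\le B\le t^{C}$, if $\|h^{(q)}\|_\infty\le C_qB^q$ for all $q\ge0$. Then $\|h\|_{C^s}\le CB^s$. Apply Jackson's theorem, with arbitrarily high smoothness, to $h^{(\lceil s\rceil)}$ and integrate. This gives a polynomial $p$ of degree at most $Bt^\gamma$ with $\|h-p\|_{C^s}$ negligible.

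For real $h$ and $B\le\max\{K,t\}$, it follows that $cB^{-s}p\in\mathcal H$. All signals below have norm polynomial in $t$. We may therefore use $cB^{-s}h$ as a filter, at the price of a negligible error in the output.

**(II) Focusing.** Fix a smooth $\chi$ that vanishes on $[-1,1-\frac1{4D}]$ and equals $1$ on $[1-\frac1{8D},1]$. The function
$$f(\lambda)=\chi(\lambda)e^{iDt(2\lambda-1)}$$
has scale $t$. Its convolution kernel on $\mathbb Z^D$ is
$$G(a)=(2\pi)^{-D}\int_{[-\pi,\pi]^D}\chi(\lambda(\xi))\exp\Big(i\sum_j(t\cos\xi_j+a_j\xi_j)\Big)d\xi.$$
Approximating $f$ by a polynomial of degree at most $t^{1+\gamma}$ shows two things. For $u,a$ in the same block, $f(W)_{ua}-G(u-a)$ is negligible. For $u,a$ at distance above $t^{1+\gamma}$, $f(W)_{ua}$ is negligible.

The integrand is supported in $[-\pi/3,\pi/3]^D$. For $\|a\|_\infty\le R$, the only critical point of the phase there is $\xi_j=\arcsin(a_j/t)=o(1)$. At this point the amplitude is $1$ and the Hessian is $-t\,\mathrm{diag}(\cos\xi_j)$. Stationary phase with parameters (Hörmander, 1990, §7.7) gives, uniformly for $\|a\|_\infty\le R$,
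$$G(a)=(2\pi t)^{-D/2}\Big(e^{\,it\sum_j\psi(a_j/t)-iD\pi/4}+o(1)\Big),\qquad\psi(y)=\sqrt{1-y^2}+y\arcsin y.\tag{4}$$

The next lemma shows that a bounded number of coefficients can address every site of a block.

**Lemma 2.** *There are $J=J(D,\gamma)$ and $\theta:\Lambda\to[0,1]^J$ with the following property. Let $\varsigma$ be ReLU or the absolute value. For every $u\in\Lambda$ and $\Lambda'\subseteq\Lambda$, some $b\in[-1,1]^J$ satisfies*
$$\Big|\sum_{a\in\Lambda'}G(u-a)\,\varsigma(b\cdot\theta(a))\Big|\ge c\,t^{-D/2-2\gamma}|\Lambda'|.$$

*Proof.* Replace $\psi$ in (4) by its Taylor polynomial of degree $q=\lceil1/\gamma\rceil$. The phase changes by $O(t^{1-(q+1)\gamma})=o(1)$. Hence, for some real coefficients $c_\alpha(a)$,
$$G(u-a)=(2\pi t)^{-D/2}\big(e^{2\pi iF(u,a)}+o(1)\big),\qquad F(u,a)=\sum_{|\alpha|\le q}c_\alpha(a)u^\alpha.$$

Let $T=\lceil t^\gamma\rceil$. Each $u^\alpha$ is an integer in $[0,t^q]$. It therefore has a base-$T$ expansion $u^\alpha=\sum_{0\le j\le q/\gamma}d_{\alpha,j}(u)T^j$. Let $\theta_{\alpha,j}(a)$ be the fractional part of $T^jc_\alpha(a)$, and let $J-1$ be the number of pairs $(\alpha,j)$. Then
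$$\Theta_u(a):=\sum_{\alpha,j}d_{\alpha,j}(u)\,\theta_{\alpha,j}(a)\equiv F(u,a)\pmod 1,\qquad 0\le\Theta_u(a)\le(J-1)T.$$
Take the constant $1$ as the last coordinate of $\theta$.

Choose a smooth $\phi$ supported in $[-1,(J-1)T+1]$, with $|\phi''|\le C$ and $\phi(y)=e^{-2\pi iy}$ on $[0,(J-1)T]$. Then
$$\Big|\sum_{a\in\Lambda'}G(u-a)\,\phi(\Theta_u(a))\Big|\ge c\,t^{-D/2}|\Lambda'|.$$
The integral $\int\phi''(\beta)\varsigma(y-\beta)\,d\beta$ equals $\phi(y)$ for ReLU and $2\phi(y)$ for the absolute value. Since $\int|\phi''|\le CT$, some $\beta$ with $|\beta|\le JT$ satisfies
$$\Big|\sum_{a\in\Lambda'}G(u-a)\,\varsigma(\Theta_u(a)-\beta)\Big|\ge cT^{-1}t^{-D/2}|\Lambda'|.$$
Take $b=(d(u),-\beta)/(JT)$ and use the positive homogeneity of $\varsigma$. $\square$

**(III) Encoding the addresses.** Let $f_1,\dots,f_4$ be the real functions $\pm\mathrm{Re}f$ and $\pm\mathrm{Im}f$.

**Lemma 3.** *In each case of Theorem 2 there are a graph, an operator and features of the stated kind, with the same number of nodes, at most $2^J$, above each site. There are also $\varsigma$ as in Lemma 2, a set $\Lambda'\subseteq\Lambda$, maps $\tilde\theta_g:\Lambda'\to\mathbb R^J$ and a number $\eta$ with*
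$$|\Lambda'|\ge ct^{D-13D\gamma},\qquad\|\tilde\theta_g-\theta\|_\infty\le Ct^{-3\gamma},\qquad cK^{-s}t^{-12s\gamma}\le\eta\le1,$$
*such that the following holds. Let $z_{g,b}(a)=\varsigma(b\cdot\tilde\theta_g(a))$ on the copy of $\Lambda'$ in block $g$, and $z_{g,b}=0$ elsewhere. For all $b_0,\dots,b_{K-1}\in[-1,1]^J$ and $i\le4$, some network of the stated depth and width outputs*
$$\eta t^{-s}f_i(W)\sum_gz_{g,b_g},\tag{5}$$
*evaluated at the site of each node, up to a negligible error.*

*Proof in case 1.* The nodes are the pairs $(a,e)\in\mathbb T\times\{\pm1\}^J$. There are $2^JP^D\le t^{D+\rho}$ of them. Let $g(a)$ be the block of $a$. For $1\le j\le J$ put $\lambda_{g,j}=(gJ+j)/(4J^2K)$, and define
$$S_{(a,e),(a',e')}=2^{-J}\Big(W_{aa'}+\mathbb 1_{a=a'}\sum_j\lambda_{g(a),j}\,e_je_j'\Big).$$
Since $W_{aa}=1/2$ and $\sum_j\lambda_{g,j}\le1/4$, this matrix is symmetric and stochastic. Its graph is connected and has growth $(2^J3^D,D)$.

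On signals that do not depend on $e$, the operator $S$ acts as $W$. On signals $\varphi(a)e_j$ supported in block $g$, it acts as multiplication by $\lambda_{g,j}$. It vanishes on the orthogonal complement of these spaces.

Use the single feature
$$x(a,e)=\frac1{2J}\sum_j\theta_j(a)e_j-\frac12\,\mathbb 1_{e\ne\pm\mathbf 1}.$$
The last term is independent of $a$ and even in $e$, so it is a constant plus a null vector of $S$.

The points $0$, $1$ and $\lambda_{g,j}$ are $c/K$-separated. A sum of disjoint bumps therefore gives a function $h$ of scale $K$ with $h(0)=h(1)=1$ and $h(\lambda_{g,j})=b_{g,j}$. Then
$$h(S)x\,(a,e)=\frac1{2J}\sum_jb_{g(a),j}\,\theta_j(a)e_j-\frac12\,\mathbb 1_{e\ne\pm\mathbf 1}.$$
Its ReLU vanishes unless $e=\pm\mathbf 1$. The average of that ReLU over $e$ is $2^{-J}(2J)^{-1}|b_{g(a)}\cdot\theta(a)|$.

Since $f_i$ vanishes on $[0,1/4]$, the operator $f_i(S)$ averages over $e$ and then applies $f_i(W)$. The filters $cK^{-s}h$ and $ct^{-s}f_i$ thus give (5), with $\varsigma=|\cdot|$, $\Lambda'=\Lambda$ and $\tilde\theta_g=\theta$. $\square$

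*Proof in case 2.* The nodes are the sites, and $W=(I+S)/2$. A filter in $W$ is a filter in $S$ of the same degree and no larger $C^s$ norm, so we work with $W$. Since $\rho\le1$, we have $R/K\ge t^\gamma$.

*Carrier waves.* Put
$$\omega_{g,j}=\frac\pi4\Big(1+\frac{j-1}J+\frac g{JK}\Big),\qquad\lambda_{g,j}=\lambda(\omega_{g,j},0,\dots,0).$$
The $\lambda_{g,j}$ are $3c_1/K$-separated for some $c_1>0$. Fix a smooth $\chi_0:\mathbb R^D\to[0,1]$ that is compactly supported in $(0,1)^D$ and equals $1$ on $[1/5,4/5]^D$. Let $\varphi_{g,j}(a)=\chi_0(a/R)\cos(\omega_{g,j}a_1)$ in block $g$, and $\varphi_{g,j}=0$ elsewhere.

By Poisson summation and $R/K\ge t^\gamma$, the Fourier coefficients of $\varphi_{g,j}$ are negligible at distances above $c_1/K$ from $\pm(\omega_{g,j},0,\dots,0)$. Choose $h$ of scale $K$ that equals $b_{g,j}$ within $c_1/K$ of each $\lambda_{g,j}$. The symbol $\lambda$ is $1$-Lipschitz. Hence the feature $x^1=J^{-1}\sum_{g,j}\varphi_{g,j}$ satisfies, up to a negligible error,
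$$h(W)x^1=Y:=J^{-1}\sum_{g,j}b_{g,j}\varphi_{g,j},\qquad\|Y\|_\infty\le1.$$

*A mask that recovers $\theta$.* Let $m=\lceil t^{12\gamma}\rceil$ and $\Lambda'=[R/4,3R/4]^D\cap(3m\mathbb Z)^D$. Let $Z$ be the union of the copies of $\Lambda'$ over all blocks. The balls $B(a,m)$, $a\in Z$, are disjoint, and the cutoff $\chi_0$ equals $1$ on them.

Form a random set $E$ as follows. For each $a\in Z$, in block $g$, include each $a'\in B(a,m)$ independently with probability
$$\frac12+\frac1{2J}\sum_{j'}\theta_{j'}(a)\cos(\omega_{g,j'}a_1').$$
Multiplying this probability by $\cos(\omega_{g,j}a'_1)$ gives the constant $\theta_j(a)/(4J)$ plus cosines with frequencies in $[\pi/(4J),\pi]$. The operator $W^m$ damps these cosines by a factor $e^{-cm}$. So
$$\tilde\theta_{g,j}(a):=4J\,W^m(\mathbb 1_E\varphi_{g,j})(a)$$
has mean $\theta_j(a)+O(e^{-cm})$.

Moreover, $\sum_{a'}(W^m)_{aa'}^2=(2\pi)^{-D}\int\lambda(\xi)^{2m}d\xi\le C/m$. By Hoeffding's inequality, a deviation above $m^{-1/4}$ has probability at most $2e^{-c\sqrt m}$. A union bound lets us fix one set $E$, independent of the $b_g$, with $\|\tilde\theta_g-\theta\|_\infty\le Ct^{-3\gamma}$ for all $g$.

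*The network.* Add the features $x^2=2\cdot\mathbb 1_E-1$ and $x^3=1-\mathbb 1_Z$. The first layer computes $\sigma(Y+x^2)$, $\sigma(x^2)$ and $\sigma(x^3)=x^3$. Since $|Y|\le1$, we have $\sigma(Y+x^2)-\sigma(x^2)=\mathbb 1_EY$. The second layer can therefore compute
$$\sigma\big(W^m(\mathbb 1_EY)-x^3\big).$$
This vanishes outside $Z$, because $W$ is stochastic. At $a\in Z$ in block $g$, it equals $(4J^2)^{-1}\sigma(b_g\cdot\tilde\theta_g(a))$. The third layer applies $f_i(W)$.

The function $\lambda\mapsto\lambda^m$ has scale $m$. Multiplying the filters of the three layers by $cK^{-s}$, $cm^{-s}$ and $ct^{-s}$ makes them admissible. By homogeneity, the output is (5) with $\varsigma=\sigma$. $\square$

**(IV) A spike at every node.** Fix the labels. Let $v$ be a node above the site $u$ of block $g$, and take $b$ from Lemma 2. By (4), replacing $\theta$ with $\tilde\theta_g$ changes the sum in that lemma by $O(t^{-D/2-3\gamma}|\Lambda'|)$, which is of lower order.

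Hence for some $i\le4$, which we call the *type* of $v$, the signal $\Psi_v=\eta t^{-s}f_i(W)z_{g,b}$ satisfies
$$y_v\Psi_v(v)\ge c\eta\,t^{D/2-s-14D\gamma},\qquad\|\Psi_v\|_2\le C\eta\,t^{D/2-s}.$$
Here $\Psi_v$ is viewed as a function on nodes. Since $s\rho\le D/2-s$ and $c_0s=21D$, we have $K^{-s}t^{D/2-s}\ge t^{21D\gamma}$. Also $12s<6D$. It follows that $y_v\Psi_v(v)\ge ct^{D\gamma}\ge2$ for large $t$. Multiplying $b$ by a factor in $(0,1]$, we arrange that
$$y_v\Psi_v(v)=2,\qquad\|\Psi_v\|_2\le Ct^{14D\gamma}.\tag{6}$$

Call two nodes *close* if their sites are within $\ell_\infty$ distance $2t^{1+\gamma}$. Nodes in the same block are close, and $\Psi_v$ is negligible at nodes not close to $v$. A uniform node is close to a given node with probability at most $p=Ct^{2D\gamma}/K$, and $Np\le Ct^{-D\gamma}$.

Call a set $U$ of nodes *compatible* if its elements have the same type and lie in distinct blocks. Set $b_g=0$ in the unused blocks. By Lemma 3, $\sum_{v\in U}\Psi_v$ is then a network output $\Phi$, up to a negligible error. By (5), $\|\Phi\|_2\le Ct^{-s}\sqrt n$. The ramp loss satisfies $\ell_v(z)\ge1-|z|$, so
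$$\mathcal R\ge1-\|\Phi\|_2/\sqrt n=1-o(1).\tag{7}$$

**(V) Fitting the sample.** The expected fraction of samples that are close to another sample is at most $Np=o(1)$. By Markov's inequality, with probability $1-o(1)$ all but $o(N)$ samples are isolated.

Let $U$ be the isolated samples of the most frequent type. This set is compatible and contains at least $(1/4-o(1))N$ samples. The corresponding network has margin $2-o(1)$, and hence zero loss, on $U$. Together with (7), this proves the first assertion.

Now suppose $\rho<D$, and fix an integer $q>\rho/(D\gamma)$. The probability that some sample is close to at least $q$ others is at most $N(Np)^q=o(1)$.

By (6), $|\Psi_v|$ exceeds $1/(2q)$ at no more than $Ct^{28D\gamma}$ nodes. The spike $\Psi_{v_i}$ depends on the sample only through $v_i$. So the probability that $|\Psi_{v_i}(v_j)|>1/(2q)$ for some $i\ne j$ is at most
$$\frac{CN^2t^{28D\gamma}}{KR^D}\le Ct^{\rho-D+29D\gamma}=o(1).$$

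Outside these two events, $\sum_i\Psi_{v_i}$ has margin at least $3/2-o(1)$ at every sample. Each block contains at most $q$ samples, so the sample splits into $4q$ compatible sets. Run the corresponding networks in parallel and add them in the last layer. The resulting network has width at most $12q$ and $\mathcal R_N=0$, and (7) still holds. $\square$

### A.4 Proofs of Theorem 3 and the corollaries

If $s>1/2$ and $K\le N$, then $\sum_{k\ge K}k^{-s}(1+k/N)^{1/2}\le CK^{-s}$. In this case (1) gives
$$\Gamma_N\le C\sqrt{K/N}+C\,\Sigma\,K^{-s},\qquad\Sigma=\sum_{r<2n_f}r^{-s}\,V\big((L-1)r\big)^{1/2}.\tag{8}$$
Unless stated otherwise, let $N\ge C$ and take $K$ to be the largest dyadic number below $c\varepsilon^2N$. The first terms of (1) and (8) are then at most $\varepsilon/2$.

**Theorem 3(a) and (b).** If $s>D/2$, then $\Sigma\le C$. If $s=D/2$, the bound $V\big((L-1)r\big)\le (Cr^D)\wedge n$ gives $\Sigma\le C\ln2n$. In both cases (8) shows that $N\ge C\Sigma^{1/s}$ suffices.

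**Theorem 3(c), upper bound.** For $a,b>0$, summing the geometric series on either side of $r=(b/a)^{1/D}$ gives
$$\sum_rr^{-s}\min\{ar^D,b\}^{1/2}\le Ca^{s/D}b^{1/2-s/D}.$$
Since $D>1$, the double sum in (1) is therefore at most
$$C\Big(1+\frac nN\Big)^{\frac12-\frac sD}\sum_{k\ge K}k^{-s}\Big(1+\frac kN\Big)^{s/D}\le CK^{-s}\Big(1+\frac nN\Big)^{\frac12-\frac sD}.$$
Thus $N\ge Cn^\kappa$ suffices.

If $s>D/4$, then $s>1/2$ and $\Sigma\le Cn_f^{D/2-s}$. By (8), $N\ge Cn_f^{D/(2s)-1}$ also suffices.

Finally, if $N\ge n_f$, the double sum in (1) is at most $Cn_f^{D/2}K^{-s}$ for every dyadic $K$. Choosing $K$ to be a large multiple of $n_f^{D/(2s)}$ shows that $N\ge Cn_f\ln2n_f$ suffices. These three estimates give $N^*\le CM\ln2M$.

**Theorem 3(c), lower bound.** Let $\rho=D/(2s)-1$, so that $\kappa=\rho/(D+\rho)$ and $\tau=\rho/\max\{1,\rho\}$. Apply case 1 of Theorem 2 with a small $\zeta'>0$ and $t=M^{1/(\rho(1+\zeta'))}$. Then
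$$t^{D+\rho}\le n,\qquad t^{\max\{1,\rho\}+\zeta'}\le n_f.$$
Hence $\Gamma_N\ge1/4-o(1)>\varepsilon$ for $N=\lfloor t^{\rho-\zeta'}\rfloor$. This $N$ exceeds $M^{1-\zeta}$ when $\zeta'$ is small and $M$ is large.

**Corollary 1.** Apply case 2 of Theorem 2 with $\rho=\min\{1,D/(2s)-1\}$ and $t=n^{1/(D+\rho)}$. Since $\rho/(D+\rho)=\min\{\kappa,1/(D+1)\}$, the first claim follows. If $s\ge D/4$, then $\rho=D/(2s)-1$, and the preceding lower bound argument applies on the torus for every $\zeta>0$. Theorem 3(c) gives the matching upper bound.

**Corollary 2.** For $L=1$ we have $\Sigma\le C$, because $V(0)=1$. Taking $K$ of order $N^{1/(2s+1)}$ in (8) proves (a).

For (b), use the second entry of every minimum in (1). This gives
$$\Gamma_N\le C\sqrt{K/N}+CK^{-s}\sqrt{1+n/N},$$
so $N\ge Cn^{1/(2s+1)}$ suffices. No smaller exponent is possible, by Theorem 3(c) and the fact that $\kappa\to1/(2s+1)$ as $D\to\infty$. $\square$
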